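# Minimax sampling designs for componentwise ARH(1) estimation and prediction

Claude

*Autonomous unpublished manuscript*

**Summary.** A Gaussian ARH(1) process is considered whose autocovariance and autocorrelation operators are diagonal in a known basis. Only $p$ numbers are recorded from each of $n$ curves, and the statistician chooses which. For an autocorrelation operator of smoothness $s$, the minimax squared Hilbert–Schmidt risk, optimized over all sets of $p$ linear measurements, is shown to be of order

$$n^{-2s/(2s+1)}+(np^2)^{-2s/(2s+3)}+p^{-4s}.$$

For the eigenvectors of the Dirichlet Laplacian, with autocovariance eigenvalues of order $j^{-\alpha}$ and $s\le\alpha$, an explicit set of $p$ observation points attains this rate, and no set of $p$ points improves on it. Equally spaced points cannot do better than $p^{-2s}$. Moving the points from curve to curve removes the third term, but not the second. The corresponding rates for the plug-in predictor under fixed designs are also obtained.

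## 1. Introduction

Inference for autoregressive Hilbertian processes is usually developed for completely observed curves; see Bosq [2000]. In that setting, convergence rates for the autocorrelation operator were derived by Guillas [2001] and Caponera and Panaretos [2022], and minimax prediction rates by Mas and Roche [2026].

Álvarez-Liébana, Bosq and Ruiz-Medina [2017] study the case where the autocorrelation operator is diagonal in the known eigenbasis of the autocovariance operator. Their estimator reads $k$ scores from each curve and returns $k$ coefficients. Their simulations use the Dirichlet eigenvectors on regular grids, and they attribute part of the difference between their Tables 4 and 5 to the discretization step. This suggests a question: *if each curve can be measured at only $p$ places, where should they be, and how much of the operator can then be recovered?*

Discretely observed functional time series are treated by Rubín and Panaretos [2020], among others. For the mean of independent curves, Cai and Yuan [2011] showed that the regular grid is rate optimal among designs common to all curves. In the diagonal model the answer is different.

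The closest earlier work comes from array processing. A sparse ruler has $p$ marks and about $p^2$ distinct differences [Moffet, 1968; Pal and Vaidyanathan, 2010]. Eldar et al. [2020] determine, up to logarithms, how many independent samples on such a ruler are needed to estimate a Toeplitz covariance matrix in spectral norm; see also Cheng and Chen [2026]. For unstructured covariances in dimension $k$, Azizyan et al. [2018] show that $p$ random measurements reduce the effective sample size to $np^2/k^2$. The rulers used below, and this quadratic scaling, come from that literature.

Those results concern finite matrices, and do not control relative errors in eigenvalues that tend to zero. Here each coefficient is a ratio whose unknown denominator tends to zero. Moreover, the covariance kernel is not Toeplitz, infinitely many frequencies are aliased, and every time lag supplies new equations.

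In this paper, the minimax risk is determined up to constants, with the design included in the optimization. In particular, $p$ fixed measurements identify on the order of $p^2$ coefficients and no more, even from an infinite record. Section 2 introduces the model and the rulers. Section 3 states the main theorem and proves the upper bounds, and Section 4 proves the lower bounds. The designs are compared in Section 5, and final comments are given in Section 6.

## 2. Preliminaries

Let $\{\phi_j,\ j\ge1\}$ be a known orthonormal basis of a real Hilbert space $H$. Let $X_t=\rho(X_{t-1})+\varepsilon_t$ be a centred stationary Gaussian ARH(1) process with autocovariance operator $C=\sum_jC_j\phi_j\otimes\phi_j$ and autocorrelation operator $\rho=\sum_j\rho_j\phi_j\otimes\phi_j$. Thus

$$X_t=\sum_{j\ge1}\sqrt{C_j}\,\eta_j(t)\phi_j,\qquad \mathrm E\{\eta_j(t)\eta_l(u)\}=\delta_{jl}\,\rho_j^{|t-u|}.$$

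**Assumption A1.** For given $\alpha>1$ and $0<c_-<c_+$, one has $c_-j^{-\alpha}\le C_j\le c_+j^{-\alpha}$ for all $j$.

**Assumption A2.** For given $s,L>0$ and $\rho_*\in(0,1)$, one has $\sum_jj^{2s}\rho_j^2\le L^2$ and $\sup_j|\rho_j|\le\rho_*$.

Denote by $\Theta$ the set of such pairs $(C,\rho)$. Both operators are unknown. Constants in $\lesssim$ and $\asymp$ depend only on the constants in A1–A2. The next assumption is made whenever point values are recorded.

**Assumption A3.** $H=L^2(0,1)$ and $\phi_j(x)=\sqrt2\sin(\pi jx)$.

At most $p$ numbers are recorded from each of $X_0,\dots,X_{n-1}$. Four classes of designs are considered:

- **Lin:** the products $\langle X_t,\psi_a\rangle$, for arbitrary $\psi_1,\dots,\psi_p\in H$.
- **Fix:** the values $X_t(x_a)$, for arbitrary $x_1,\dots,x_p\in[0,1]$.
- **Eq:** as in Fix, with equally spaced points.
- **Mov:** point values, at points chosen in advance that may depend on $t$.

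For $\tau\in\{0,\alpha\}$ and a class $\mathcal D$, put

$$\ell_\tau(\widehat\rho,\rho)=\sum_jj^{-\tau}\|(\widehat\rho-\rho)\phi_j\|_H^2,\qquad R_\tau(\mathcal D)=\inf_{\text{design in }\mathcal D}\ \inf_{\widehat\rho}\ \sup_\Theta\mathrm E\,\ell_\tau(\widehat\rho,\rho).$$

The loss $\ell_0$ is the squared Hilbert–Schmidt distance. Up to constants, $\ell_\alpha$ is the excess mean square error of the plug-in predictor applied to an independent, complete curve.

Under A3, extend $X_t$ to an odd $2$-periodic function. Every value of the extension is, up to sign, a value on $[0,1]$. A *level* is a power of two $N\ge1$. At level $N$, write

$$\theta=\frac1{2N},\qquad\beta_l=\sin(\pi l\theta),\qquad u_i=(2i+1)\theta\quad(0\le i<N),$$

and let $\mathbb G_N$ be the grid $\theta\mathbb Z$ modulo $2$. Set $m=\lceil\alpha/4\rceil$ and

$$\Delta f(x)=\tfrac14\{2f(x)-f(x+1/N)-f(x-1/N)\}.$$

Since $\Delta\phi_l=\beta_l^2\phi_l$, the filtered curve is

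$$Y_t=\Delta^mX_t=\sum_l\beta_l^{2m}\sqrt{C_l}\,\eta_l(t)\phi_l .$$

For $h\in\{0,1\}$ and $1\le j\le N$, define

$$Z^h(t,x,y)=Y_t(x)Y_{t+h}(y+\theta)-Y_t(x+\theta)Y_{t+h}(y),\qquad G_N^h(j)=\sum_{l\ge1:\ l\equiv\pm j\ (\mathrm{mod}\ 2N)}C_l\rho_l^h .$$

**Lemma 1.** *(a) If $x-y=u_i$, then*

$$\mathrm E\,Z^h(t,x,y)=2\sum_{j=1}^NG_N^h(j)\,\beta_j^{4m+1}\sin(\pi ju_i).$$

*(b) The covariance matrix of $\{Y_t(x):0\le t<n,\ x\in\mathbb G_N\}$ has operator norm $\lesssim N^{1-\alpha}$.*

*Proof.* (a) We have $\phi_l(x)\phi_l(y)=\cos\pi l(x-y)-\cos\pi l(x+y)$. The terms in $x+y+\theta$ cancel in $Z^h$, so

$$\mathrm E\,Z^h=\sum_lC_l\rho_l^h\,\beta_l^{4m}\cdot2\beta_l\sin(\pi lu_i).$$

Both $\beta_l^{4m}$ and $2\beta_l\sin(\pi lu_i)=\cos(\pi li/N)-\cos(\pi l(i+1)/N)$ are even and $2N$-periodic in $l$, and vanish at $l=0$. Grouping the indices gives (a).

(b) The spectral density bound for AR(1) processes gives, for real weights $w_{t,x}$,

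$$\mathrm{Var}\sum_{t,x}w_{t,x}Y_t(x)\le\frac{1+\rho_*}{1-\rho_*}\sum_t\sum_lC_l\beta_l^{4m}\Big(\sum_xw_{t,x}\phi_l(x)\Big)^2.$$

Consider a block $4Nb<l\le4N(b+1)$, with $b\ge0$. By the discrete Parseval identity, the squares in this block sum to at most $8N\sum_xw_{t,x}^2$. Since $4m\ge\alpha$ and $|\beta_l|\le\min(1,\pi l\theta)$, we also have $C_l\beta_l^{4m}\lesssim N^{-\alpha}(1+b)^{-\alpha}$ there. Summing over $b$ proves (b). ∎

The next lemma provides a nested array with adjustable redundancy.

**Lemma 2.** *Let $d\le N$ be a power of two. There is a set of pairs $(x,y)\in\mathbb G_N^2$ whose differences $x-y$ are the $u_i$, each occurring equally often. It splits into $\max(1,N/d^2)$ groups of $d^2$ pairs. For each group, the variables $Z^h(t,x,y)$ require at most $6(2m+1)d$ values of each of $X_t$ and $X_{t+1}$.*

*Proof.* Let $g=\min(d,N/d)$. Take $x=a/N+\theta$ and $y=b/N$, for all integers $a,b$ such that

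$$0\le b<d,\qquad g\mid a,\qquad0\le a-b<N.$$

Each value of $a-b$ occurs $d/g$ times. Split these values into consecutive blocks of length $gd$. Each resulting group has $d^2$ pairs, with at most $d$ values of $y$ and $d+d/g\le2d$ values of $x$. Each of these calls for two values of $Y$, and each value of $Y$ calls for $2m+1$ values of $X$. ∎

## 3. Estimation and prediction results

Write $\mu_0=n^{-2s/(2s+1)}$ and $\mu_\alpha=n^{-1}$.

**Theorem 1.** *Let $n\ge2$, $p\ge1$ and $\tau\in\{0,\alpha\}$.*

*(i) Under A1–A2,*

$$R_\tau(\mathrm{Lin})\asymp\mu_\tau+(np^2)^{-(2s+\tau)/(2s+3)}+p^{-2(2s+\tau)}.\tag{1}$$

*(ii) Under A1–A3, if $2s+\tau\le2\alpha$, then $R_\tau(\mathrm{Fix})$ also has the order (1), whereas*

$$R_\tau(\mathrm{Eq})\asymp\mu_\tau+p^{-(2s+\tau)}.$$

*(iii) Under A1–A3, if $p\ge6(2m+1)$, then*

$$R_0(\mathrm{Mov})\asymp\mu_0+(np^2)^{-2s/(2s+3)}.$$

One estimator gives all the upper bounds. A *schedule* at level $N$ is a nonempty set of $T_N$ triples $(t,x,y)$, with $0\le t\le n-2$ and $x,y\in\mathbb G_N$, whose differences $x-y$ are the $u_i$, each occurring equally often.

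The discrete sine transform satisfies

$$\sum_{i=0}^{N-1}\sin(\pi ju_i)\sin(\pi j'u_i)=\nu_j\delta_{jj'},\qquad1\le j,j'\le N,$$

where $\nu_j=N/2$ for $j<N$ and $\nu_N=N$. Hence, by Lemma 1(a),

$$\widehat G_N^h(j)=\frac{N}{2\nu_j\beta_j^{4m+1}T_N}\sum_{(t,x,y)}\sin\big(\pi j(x-y)\big)Z^h(t,x,y)\tag{2}$$

is unbiased for $G_N^h(j)$. It is used only for $N/2<j\le N$, where $\beta_j\ge2^{-1/2}$.

Suppose that schedules are given at all levels up to $N_*$. Splitting residue classes gives $G_N^h(j)=G_{2N}^h(j)+G_{2N}^h(2N-j)$ for $j<N$, and $G_N^h(N)=G_{2N}^h(N)$. For $j\le N_*$, let $N(j)$ be the level with $N(j)/2<j\le N(j)$. Then

$$G_{N_*}^h(j)=G_{N(j)}^h(j)-\sum_{2j<N\le N_*}G_N^h(N-j),\tag{3}$$

where sums over $N$ always run over levels. Thus the finer levels remove the aliasing left by the coarser ones.

Every term on the right of (3) can be estimated by (2). Denote the resulting estimators by $\widehat C_j$ for $h=0$ and by $\widehat D_j$ for $h=1$. Let $\widehat\rho_j$ be the point of $[-1,1]$ nearest to $\widehat D_j/\widehat C_j$, or zero if $\widehat C_j=0$. For a level $K\le N_*$, put

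$$\widehat\rho=\sum_{j\le K}\widehat\rho_j\,\phi_j\otimes\phi_j .$$

### 3.1 A risk bound for arbitrary schedules

**Proposition 1.** *Under A1–A3,*

$$\sup_\Theta\mathrm E\,\ell_\tau(\widehat\rho,\rho)\lesssim\sum_{j\le K}j^{-\tau}v_j^2+K^{-2s-\tau}+N_*^{-2\alpha},\qquad v_j=j^\alpha\sum_{j\le N\le N_*}\frac{N^{1-\alpha}}{\sqrt{T_N}}.\tag{4}$$

*If the components of $X_t$ with index above $N_*$ are deleted before sampling, the last term can be omitted.*

*Proof.* The statistic (2) is a quadratic form $Y^\top WY$ in the Gaussian vector of Lemma 1(b), whose covariance matrix we call $\Sigma$. The matrix $W$ is a sum of two matrices, each with at most $T_N$ nonzero entries, all of size $O(1/T_N)$. Therefore

$$\mathrm{Var}\,\widehat G_N^h(j)\le2\|\Sigma\|^2\|W\|_F^2\lesssim N^{2-2\alpha}/T_N .$$

Write $G^h=G_{N_*}^h(j)$. By (3) and the triangle inequality, $\widehat C_j-G^0$ and $\widehat D_j-G^1$ have $L^2$ norms $\lesssim j^{-\alpha}v_j$.

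Put $\bar\rho_j=G^1/G^0\in[-1,1]$. We claim that

$$|\widehat\rho_j-\bar\rho_j|\le\frac4{G^0}\big(|\widehat C_j-G^0|+|\widehat D_j-G^1|\big).\tag{5}$$

If $|\widehat C_j-G^0|\ge G^0/2$, this holds because the left side is at most $2$. Otherwise it follows from

$$\frac{\widehat D_j}{\widehat C_j}-\bar\rho_j=\frac{\widehat D_j-G^1-\bar\rho_j(\widehat C_j-G^0)}{\widehat C_j}.$$

Since $G^0\ge C_j$, inequality (5) gives $\mathrm E(\widehat\rho_j-\bar\rho_j)^2\lesssim v_j^2$.

The sets $A_j=\{l>N_*:l\equiv\pm j\pmod{2N_*}\}$, $j\le N_*$, are disjoint, and $\sum_{l\in A_j}C_l\lesssim N_*^{-\alpha}$. Thus

$$|\bar\rho_j-\rho_j|=\frac1{G^0}\Big|\sum_{l\in A_j}C_l(\rho_l-\rho_j)\Big|\lesssim\Big(\frac j{N_*}\Big)^\alpha\Big(|\rho_j|+\sup_{l\in A_j}|\rho_l|\Big).$$

By A2,

$$\sum_{j\le K}j^{-\tau}(\bar\rho_j-\rho_j)^2\lesssim N_*^{-2\alpha}\max_{j\le N_*}j^{2\alpha-\tau-2s}+N_*^{-\tau}\sum_{l>N_*}\rho_l^2\lesssim N_*^{-2\alpha}+N_*^{-2s-\tau}.$$

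Finally, $\sum_{j>K}j^{-\tau}\rho_j^2\le L^2K^{-2s-\tau}$, which proves (4). If the components above $N_*$ are deleted, Lemma 1 still holds with $C_l=0$ for $l>N_*$, and then $\bar\rho_j=\rho_j$. ∎

**Remark 1.** The $L^4$ norm of a centred Gaussian quadratic form is at most three times its $L^2$ norm. By (5) and the Cauchy–Schwarz inequality, the bound (4) with $\tau=\alpha$ therefore also holds for $\mathrm E\|(\widehat\rho-\rho)(X_{n-1})\|_H^2$.

### 3.2 Construction of the designs

*Proof of the upper bounds in Theorem 1.* Put

$$\gamma=\min\{1/8,(\alpha-1)/2\},\qquad w(u)=\min(u/K,K/u)^\gamma,\qquad k_*=\min\{n^{1/(2s+1)},(np^2)^{1/(2s+3)}\}.$$

Then $\sum_Nw(N)\lesssim1$, and $w(N)\ge w(j)(j/N)^\gamma$ for $N\ge j$. Below, $c>0$ is a small constant.

*Fixed points.* If $p<1/c$, the rate (1) is bounded below and the zero estimator suffices. Otherwise, let $N_*$ be the largest level not exceeding $(cp)^2$, and $K$ the largest level not exceeding $\min(k_*,N_*)$. At level $N$, apply Lemma 2 with the smallest power of two

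$$d_N\ge\max\big\{\sqrt N,\ \min(N,\,cp\,w(N))\big\}.\tag{6}$$

There is a single group, and it is used at all times, so $T_N=(n-1)d_N^2$. The total number of points is at most

$$12(2m+1)\sum_{N\le N_*}\{\sqrt N+cp\,w(N)\},$$

which is at most $p$ when $c$ is small. Since $1+\gamma<\alpha$, summing a geometric series gives, for $j\le K$,

$$v_j^2\lesssim\frac1n+\frac{j^2(K/j)^{2\gamma}}{np^2}.$$

The first term in (4) is then bounded as follows.

- If $\tau=0$, it is $\lesssim K/n+K^3/(np^2)\le2K^{-2s}$.
- If $\tau=\alpha\le2$, it is $\lesssim n^{-1}+K^{3-\alpha}/(np^2)\le n^{-1}+K^{-2s-\alpha}$.
- If $\tau=\alpha>2$, it is $\lesssim n^{-1}+K/(np^2)\lesssim n^{-1}$.

Since $K\asymp\min(k_*,p^2)$, the risk is at most a constant times the sum of (1) and $p^{-4\alpha}$. The latter term is absorbed when $2s+\tau\le2\alpha$.

*Linear measurements.* For an arbitrary basis, let $x_a$ be the points just constructed and take

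$$\psi_a=\sum_{l\le N_*}\sqrt2\sin(\pi lx_a)\,\phi_l .$$

The data are then the values at the $x_a$ of a sine series truncated at $N_*$. The last assertion of Proposition 1 gives (1) for every $s$.

*Equally spaced points.* Let $N_*$ be the largest level with $2N_*-1\le p$, and observe the points $i/(2N_*)$, $0<i<2N_*$. One can take $d=N$ at every level, so $v_j^2\lesssim1/n$. Apply (4) with $K\asymp\min\{N_*,n^{1/(2s+1)}\}$.

*Moving points.* We may assume that $n$ is large. Let $K$ be the largest level not exceeding $k_*$, and $N_*$ the smallest level that is at least $\max(K,\sqrt n)$. At level $N$, take the largest power of two $d\le N$ with $6(2m+1)d\le p$.

Reserve $\lfloor cn\,w(N)^2\rfloor$ consecutive curves for level $N$, disjointly for different levels. Run through the groups of Lemma 2 as many complete times as possible, using two consecutive curves per group. One run needs

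$$2\max(1,N/d^2)\lesssim1+N_*/p^2\lesssim\sqrt n$$

curves, because $K\le(np^2)^{1/3}$. The number of curves available is $\gtrsim nN_*^{-2\gamma}\gtrsim n^{3/4}$. Hence $T_N\gtrsim n\,w(N)^2\min(N,p)^2$, and

$$v_j^2\lesssim n^{-1}(K/j)^{2\gamma}(1+j^2/p^2),\qquad j\le K.$$

For $\tau=0$, the right side of (4) is therefore $\lesssim K/n+K^3/(np^2)+K^{-2s}+n^{-\alpha}\lesssim k_*^{-2s}$. ∎

## 4. Lower bounds

Each number recorded at time $t$ has the form $\sum_l\sqrt{C_l}f(l)\eta_l(t)$, where $f(l)=\phi_l(x)$ or $f(l)=\langle\phi_l,\psi\rangle$. Let $V_t$ be the span of these sequences $f$, so that $\dim V_t\le p$.

### 4.1 Information about one coefficient

Fix $C_l=c_-l^{-\alpha}$. Let $P_t$ be the orthogonal projection of $\ell^2$ onto $\{(\sqrt{C_l}f(l))_l:f\in V_t\}$. With the convention $0/0=0$, its diagonal entries satisfy

$$\lambda_{t,j}=\sup_{f\in V_t}\frac{C_jf(j)^2}{\sum_lC_lf(l)^2}\le1,\qquad\sum_j\lambda_{t,j}\le p.\tag{7}$$

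**Proposition 2.** *Let $k\ge1$ be an integer, and let $J\subset(k,2k]$ contain at least $k/2$ integers. If $\lambda_{t,j}\le\lambda$ for all $t$ and all $j\in J$, then every estimator has maximal risk*

$$\gtrsim k^{-\tau}\min\{k^{-2s},\ k/(n\lambda^2)\}.$$

*Proof.* Let $r^2=c\min\{k^{-2s-1},1/(n\lambda^2)\}$. Take $\rho_j\in\{0,r\}$ on $J$ and $\rho_j=0$ elsewhere. For small $c$, these parameters belong to $\Theta$ and $r\le1/2$.

The covariance operator of the array $(\eta_l(t))$ has spectrum in $[1/3,3]$. In suitable linear coordinates, which do not depend on $\rho$, the covariance $\Sigma$ of the data is the compression of that operator to $\bigoplus_t\operatorname{Ran}P_t$. Its spectrum is therefore also in $[1/3,3]$. For two such laws, the Kullback–Leibler divergence satisfies

$$\mathrm{KL}=\tfrac12\sum_i(\xi_i-1-\log\xi_i)\lesssim\|\Sigma-\Sigma'\|_F^2,\tag{8}$$

where the $\xi_i\in[1/9,9]$ are the eigenvalues of $\Sigma'^{-1}\Sigma$. If the two parameters differ only at $j$, then

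$$\|\Sigma-\Sigma'\|_F^2=\sum_{t\ne u}r^{2|t-u|}\lambda_{t,j}\lambda_{u,j}\le3nr^2\lambda^2\le3c.$$

Assouad's lemma [Tsybakov, 2009, Theorem 2.12] states that, if neighbouring vertices of a hypercube have divergence at most $1$, then the minimax expected Hamming error is at least an absolute constant times the dimension. The maximal risk is thus $\gtrsim k^{-\tau}|J|r^2$. ∎

**Lemma 3.** *For any $p$ observation points, $\lambda_{t,j}\lesssim p/k$ for every $j\in(k,2k]$.*

This is a known type of inequality for exponential sums; see Erdélyi et al. [2020]. The short proof is included.

*Proof.* The span $V$ of the sequences $\cos(\pi lx_a)$ and $\sin(\pi lx_a)$, $l\in\mathbb Z$, is shift invariant and has dimension at most $2p$. Let $b=\lceil k/2\rceil$. The projection onto the restriction of $V$ to $\{1,\dots,b\}$ has a diagonal entry not exceeding $2p/b$. Shifting that index to $j$ gives

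$$f(j)^2\le\frac{2p}b\sum_{|l-j|<b}f(l)^2,\qquad f\in V.$$

Since $C_l\asymp C_j$ in this range, the claim follows from (7). ∎

### 4.2 Exact non-identifiability

For a design in Lin or Fix, let $f_1,\dots,f_p$ be the corresponding sequences, and let $\mathcal W$ be the span of the products $f_af_b$. The law of the entire record is determined by

$$\sum_lC_l\rho_l^hf(l),\qquad f\in\mathcal W,\quad h=0,1,2,\dots\tag{9}$$

There are infinitely many such quantities, so counting equations does not produce a lower bound. The proof below uses the partial colouring argument of Beck [1981] and Spencer [1985] instead.

**Proposition 3.** *Let $q\ge\max(1,\dim\mathcal W)$. There are $(C,\rho)$ and $(C',\rho')$ in $\Theta$ under which the entire infinite record has the same law, while $\ell_\tau(\rho',\rho)\gtrsim q^{-2s-\tau}$.*

*Proof.* Put

$$C_l=\frac{c_-+c_+}2\,l^{-\alpha},\qquad\delta=\frac{c_+-c_-}{c_++c_-},\qquad M=\lceil48\cdot4^\alpha q/\delta^2\rceil,\qquad k=\kappa M,$$

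where $\kappa$ is a large absolute integer. Let $I=\{k+1,\dots,2k\}$.

*Step 1: many frequencies can be reproduced from each of two disjoint sets.* For $S\subset I$ and $j\in I$, define

$$\sigma(j,S)=\sup_{f\in\mathcal W}\frac{f(j)^2}{\sum_{l\in S\cup\{j\}}f(l)^2}.$$

As in (7), $\sum_{j\in S}\sigma(j,S)\le q$.

Assign the elements of $I$ independently and uniformly to three sets $B_0,B_1,B_2$. The variable $\sigma(j,B_i)$ does not depend on the assignment of $j$. Hence, for $i=0,1$,

$$\mathrm E\sum_{j\in B_2}\sigma(j,B_i)=\mathrm E\sum_{j\in B_i}\sigma(j,B_i)\le q.$$

By Markov's inequality, the set

$$F=\{j\in B_2:\sigma(j,B_0)+\sigma(j,B_1)\le12q/k\}$$

has expected size at least $k/3-k/6$. Fix an assignment with $|F|\ge k/6$.

Since $12q/k\le1/2$, we have $f(j)^2\le2\sigma(j,B_i)\sum_{l\in B_i}f(l)^2$ for $j\in F$, $f\in\mathcal W$ and $i=0,1$. By the Riesz representation theorem, there are coefficients $a_{lj}$, for $l\in B_0\cup B_1$ and $j\in F$, such that

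$$f(j)=\sum_{l\in B_0}a_{lj}f(l)=\sum_{l\in B_1}a_{lj}f(l)\quad(f\in\mathcal W),\qquad\sum_{l,j}a_{lj}^2\le24q.\tag{10}$$

*Step 2: choice of two sign vectors.* For $\omega\in\{-1,1\}^F$ and $l\in B_0\cup B_1$, put

$$z_l(\omega)=\frac1{2C_l}\sum_{j\in F}a_{lj}C_j\omega_j .$$

Since $C_j/C_l\le2^\alpha$ on $I$, the mean of $\|z(\omega)\|_2^2$ over all signs is at most $6\cdot4^\alpha q$. Thus at least $2^{|F|-1}$ sign vectors satisfy $\|z(\omega)\|_2^2\le12\cdot4^\alpha q$.

For these vectors, round each coordinate of $z(\omega)/\delta$ to a nearest integer. A nearest integer to $y$ has modulus at most $4y^2$, so the rounded vector has $\ell^1$ norm at most $M$. The number of possible rounded vectors is at most

$$\binom{2k+M}M\le\{e(2\kappa+1)\}^M.$$

Consequently, at least $2^{|F|-1}\{e(2\kappa+1)\}^{-M}$ sign vectors share one rounded vector.

By Hoeffding's inequality, a Hamming ball of radius $|F|/4$ has at most $2^{|F|}e^{-|F|/8}\le2^{|F|}e^{-\kappa M/48}$ elements. For large $\kappa$ this is the smaller of the two numbers. There are therefore $\omega,\omega'$ that differ in at least $k/24$ places and satisfy

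$$|\zeta_l|\le\delta\quad\text{for all }l\in B_0\cup B_1,\qquad\text{where }\zeta_l=z_l(\omega)-z_l(\omega').$$

*Step 3: the two processes.* Let $r=ck^{-s-1/2}$. Set $\rho_l=r$ on $B_1\cup\{j\in F:\omega_j=1\}$, and $\rho_l=0$ elsewhere. Define $\rho'$ in the same way from $\omega'$. Put

$$C'_l=C_l(1+\zeta_l)\ \text{ on }B_1,\qquad C'_l=C_l(1-\zeta_l)\ \text{ on }B_0,\qquad C'_l=C_l\ \text{ elsewhere}.$$

For small $c$, both pairs belong to $\Theta$. By (10), every $f\in\mathcal W$ satisfies

$$\sum_{l\in B_0}C_l\zeta_lf(l)=\sum_{l\in B_1}C_l\zeta_lf(l)=\sum_{j\in F}C_j\frac{\omega_j-\omega'_j}2f(j).$$

The first equality shows that (9) is the same for both pairs at $h=0$. The second, multiplied by $r^h$, shows the same for every $h\ge1$. Finally,

$$\ell_\tau(\rho',\rho)\ge(2k)^{-\tau}(k/24)r^2\gtrsim q^{-2s-\tau}.\qquad∎$$

*Proof of the lower bounds in Theorem 1.* Apply Proposition 2 with $\lambda=1$, taking $k=\lceil n^{1/(2s+1)}\rceil$ if $\tau=0$ and $k=1$ if $\tau=\alpha$. This gives $\mu_\tau$.

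Next take $k=\lceil(np^2)^{1/(2s+3)}\rceil$. For Lin and Fix, the numbers $\lambda_{t,j}$ do not depend on $t$. By (7), at least half of the indices in $(k,2k]$ then have $\lambda_{t,j}\le2p/k$. For Mov, use Lemma 3. In either case, Proposition 2 gives $(np^2)^{-(2s+\tau)/(2s+3)}$.

Under one of the two pairs in Proposition 3, any estimator has risk at least $\ell_\tau(\rho',\rho)/4$. One may always take $q=p^2$, which gives the third term of (1). For equally spaced points, $|x_a-x_b|$ and $x_a+x_b$ together take at most $3p$ values. Since $f_a(l)f_b(l)=\cos\pi l(x_a-x_b)-\cos\pi l(x_a+x_b)$, one may then take $q=3p$. ∎

**Remark 2.** If $n\le p^A$ for a fixed $A$, all these lower bounds persist when $C_j=c_-j^{-\alpha}$ is known, with constants depending also on $A$. Only Proposition 3 needs replacing.

Take an integer $h_0\ge\max\{1,A/(2s)\}$, let $k=h_0q+1$, and consider the sphere of radius $r=ck^{-s}$ in the coordinates $(k,2k]$. By the Borsuk–Ulam theorem, some $\rho$ on this sphere has the same quantities (9) as $-\rho$ for $1\le h\le h_0$. By (8), the divergence between the two laws is $\lesssim n\sum_{h>h_0}r^{2h}\lesssim c^2$. Le Cam's two-point bound then gives a risk $\gtrsim k^{-2s-\tau}$.

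## 5. A comparative study

In Hilbert–Schmidt loss, the best fixed design has three regimes. For $s\le\alpha$, they compare with the regular grid as follows.

| Number of points | Eq | Fix and Lin |
|---|---|---|
| $p\le n^{1/(4s+4)}$ | $p^{-2s}$ | $p^{-4s}$ |
| $n^{1/(4s+4)}\le p\le n^{1/(2s+1)}$ | $p^{-2s}$ | $(np^2)^{-2s/(2s+3)}$ |
| $p\ge n^{1/(2s+1)}$ | $n^{-2s/(2s+1)}$ | $n^{-2s/(2s+1)}$ |

Recording the first $p$ principal component scores does no better than the grid, since then $\dim\mathcal W=p$.

For prediction with $\alpha\ge2$, the middle term of (1) is dominated by the other two. If also $s\le\alpha/2$, the rate $1/n$ requires of order $n^{1/(2s+\alpha)}$ equally spaced points, but only the square root of that number when the points are well placed.

The Laplacian family of Álvarez-Liébana et al. [2017, Section 5.1] has $\alpha>2$ and $s<3/2$, so it satisfies $s\le\alpha$. Their main example has $\alpha=2.4$ and admits $s=1/2$. For that class, the discretization term improves from $p^{-1}$ to $p^{-2}$ in estimation, and from $p^{-3.4}$ to $p^{-6.8}$ in prediction.

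The design (6) depends on $n$. This cannot be avoided, and the cost of installing the points before $n$ is known can be determined. Let $R_0(\mathbf x,n)$ be the minimax risk for a given set $\mathbf x$ of at most $p$ points, and let $r(n,p)$ be the right side of (1) for $\tau=0$.

**Proposition 4.** *Under A1–A3 with $s\le\alpha$, as $p\to\infty$,*

$$\inf_{\mathbf x}\ \sup_{n\ge2}\frac{R_0(\mathbf x,n)}{r(n,p)}\asymp(\log p)^{4s/(2s+3)}.$$

*Proof.* Replace $w(N)$ by $1/\log p$ in (6). There are $O(\log p)$ levels, so for small $c$ the design still has at most $p$ points, and it no longer depends on $n$. Now $v_j^2\lesssim n^{-1}(1+j^2p^{-2}\log^2p)$. Optimizing $K$ in (4) gives the rate $r(n,p)$ with $p$ replaced by $p/\log p$ in the middle term. This proves the upper bound.

Conversely, fix $\mathbf x$. By (7), there is a level $k\in[p,p^{3/2}]$ such that $\sum_{k<j\le2k}\lambda_{t,j}\lesssim p/\log p$. Take $n=\lceil k^{2s+3}p^{-2}\log^2p\rceil$. Proposition 2, with $\lambda\asymp p/(k\log p)$, gives $R_0(\mathbf x,n)\gtrsim k^{-2s}$. Each of the three terms of $r(n,p)$ is $\lesssim k^{-2s}(\log p)^{-4s/(2s+3)}$. ∎

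## 6. Final comments

The gain over the regular grid comes from the diagonal structure. A general operator has $k^2$ coefficients on the first $k$ eigenvectors, whereas a diagonal one has $k$. The roughly $p^2$ covariances between sensors can therefore reach frequencies of order $p^2$.

The recorded values are assumed to be free of measurement error, which the fine levels of the design would amplify. The prediction results measure the cost of learning $\rho$ from a sparse record; the curve from which the forecast is issued is taken to be complete. Designs chosen sequentially from the data are not covered.

One parameter range remains open for fixed points. If $2s+\tau>2\alpha$, the lower bound (1) still holds, but the upper bound contains the additional aliasing term $p^{-4\alpha}$. The two bounds match when $p^{4\alpha}\ge n$, and the exact rate for smaller $p$ is not determined here in general. Parts (i) and (iii) of Theorem 1 hold for every $s$.

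## References

Álvarez-Liébana, J., Bosq, D., Ruiz-Medina, M. D. (2017). Asymptotic properties of a componentwise ARH(1) plug-in predictor. *J. Multivariate Anal.* 155, 12–34.

Azizyan, M., Krishnamurthy, A., Singh, A. (2018). Extreme compressive sampling for covariance estimation. *IEEE Trans. Inform. Theory* 64. arXiv:1506.00898.

Beck, J. (1981). Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica* 1, 319–325.

Bosq, D. (2000). *Linear Processes in Function Spaces.* Springer.

Cai, T. T., Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* 39, 2330–2355.

Caponera, A., Panaretos, V. M. (2022). On the rate of convergence for the autocorrelation operator in functional autoregression. arXiv:2202.09287.

Cheng, Z., Chen, S. (2026). Fixed-threshold one-bit Toeplitz covariance estimation under sparse-ruler sampling. arXiv:2606.11110.

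Eldar, Y. C., Li, J., Musco, C., Musco, C. (2020). Sample efficient Toeplitz covariance estimation. *Proc. SODA.* arXiv:1905.05643.

Erdélyi, T., Musco, C., Musco, C. (2020). Fourier sparse leverage scores and approximate kernel learning. *Proc. NeurIPS.*

Guillas, S. (2001). Rates of convergence of autocorrelation estimates for autoregressive Hilbertian processes. *Statist. Probab. Lett.* 55, 281–291.

Mas, A., Roche, A. (2026). Minimax prediction in the functional autoregressive model. arXiv:2607.04823.

Moffet, A. (1968). Minimum-redundancy linear arrays. *IEEE Trans. Antennas Propag.* 16, 172–175.

Pal, P., Vaidyanathan, P. P. (2010). Nested arrays: a novel approach to array processing with enhanced degrees of freedom. *IEEE Trans. Signal Process.* 58, 4167–4181.

Rubín, T., Panaretos, V. M. (2020). Sparsely observed functional time series: estimation and prediction. *Electron. J. Stat.* 14. arXiv:1811.06340.

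Spencer, J. (1985). Six standard deviations suffice. *Trans. Amer. Math. Soc.* 289, 679–706.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.
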